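\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf On Reaching the Location of the Minimizer despite Byzantine Nodes:\\ A Helly Theorem and the Exact Threshold for Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, a network with Byzantine nodes can agree on the minimizer of a convex combination of its regular nodes' functions. We determine exactly how much of this guarantee survives in $\mathbb{R}^n$. For every directed network and fault model, we give a formula for the smallest $\rho$ such that the regular nodes can agree on a point where a convex combination of their gradients vanishes, up to a relative error $\rho$ in each gradient. The same number decides whether they can agree on a point of the region where the minimizer of the sum may lie, given the local minimizers and a bound $\kappa$ on the condition numbers. For $r$-robust networks with at most $F$ adversaries per neighborhood, the worst value is exactly $\sqrt{(n+1-m)_+/(mn)}$, where $m=2\lfloor (r-1)/F\rfloor-1$. Every network that supports scalar consensus can reach the minimizer region in every dimension if $\kappa\ge 2+\sqrt3$, and no smaller constant suffices. The main tool is a sharp Helly theorem for minimizer regions.
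\end{abstract}

\section{Introduction}

Many tasks in learning, estimation and control require the nodes of a network to minimize the sum of their local convex functions. If some nodes are Byzantine, the remaining (regular) nodes cannot be sure of finding the minimizer of their own sum. For functions of one variable there is a good substitute: on suitably connected networks, they can agree on the minimizer of some convex combination of their functions \cite{SV,SG}. This point lies between the extreme local minimizers, which is precisely where the true minimizer may lie.

In higher dimensions, the minimizer of a sum can leave the convex hull of the local minimizers. Kuwaranancharoen and Sundaram \cite{KS18,KS23} began the study of the region that contains it, and proposed this region as a yardstick for resilient algorithms. Zamani, Glineur and Hendrickx \cite{ZGH} described the region for any number of smooth strongly convex functions. Guarantees for resilient algorithms have taken other forms. Agreement inside the convex hull needs more than $(n+1)F$ nodes to tolerate $F$ faults in dimension $n$ \cite{MHVG}, and the known iterative methods need robustness of about $(n+1)F$ \cite{Vai,YLMW}. The methods of \cite{KXS,KS25} converge to a ball around the true minimizer, and their agreement guarantees in general dimension also use robustness that grows with $n$. Relaxations that avoid this growth have been studied on complete networks, in terms of the distance to the hull \cite{XV} or an enlarged enclosing ball \cite{CMMS,MS}. These relaxations concern input vectors, and do not relate the output to the nodes' functions.

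In this paper, {\bf our goal is to find, for every network and every dimension, the exact multidimensional form of the scalar guarantee, and to decide when the minimizer region can be reached.} We show that the price of dimension is a relative error in the gradients. This error is below $1/\sqrt3$ on every network that supports consensus, whatever the dimension and the conditioning of the functions. We compute its optimal value, and we show that the worst case already occurs for isotropic quadratics.

Our Helly theorem is a scale-free counterpart of the no-dimension Helly theorem of Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT}, with angles in place of distances. Its error-free case corresponds to the existence theorems for voting equilibria of Greenberg \cite{Gre} and Schofield \cite{Sch}. On the network side, we build on the theory of consensus in directed graphs \cite{TV,STV}, the phase-king method \cite{BGP}, and covering arguments \cite{FLM}. Our results concern what is achievable. The algorithm that attains the threshold uses the network topology and is not computationally efficient.

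\section{Notation and Preliminaries}

Sets and Linear Algebra: We write $\Vert\cdot\Vert$ for the Euclidean norm, $\bar{\mathcal B}_s(c)$ for the closed ball with center $c$ and radius $s\ge0$, and $t_+=\max\{t,0\}$. For a finite nonempty $U\subset\mathbb R^n$, let $\delta(U)$ be the distance from the origin to $\conv U$. The point $z$ attaining this distance depends continuously on the points of $U$. It satisfies
\begin{equation}\label{eq:proj}
u^Tz\ge\Vert z\Vert^2\quad\text{for all }u\in U,
\end{equation}
with equality for each $u$ that has positive weight in a convex representation of $z$. We call a finite family of unit vectors $u_j$ \emph{balanced} if $\sum_j\lambda_ju_j=0$ for some convex weights $\lambda_j$. In that case,
\begin{equation}\label{eq:bal}
\textstyle\sum_j\lambda_j\Vert x-u_j\Vert^2=\Vert x\Vert^2+1\ge1\quad\text{for all }x.
\end{equation}

Convex Functions: Let $\cS$ be the set of differentiable strongly convex functions on $\mathbb R^n$. Their gradients are continuous. A function has \emph{condition number at most} $\kappa$ if, for some $\sigma>0$, it is $\sigma$-strongly convex and its gradient is $\kappa\sigma$-Lipschitz. We write $q_y(x)=\frac12\Vert x-y\Vert^2$. Throughout, $\rho\in[0,1)$ and $\kappa\ge1$ are related by
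\[
\rho=\frac{\kappa-1}{\kappa+1}.
\]

Graphs: A network is a directed graph with node set $V$, together with a \emph{fault model} $\cA$. This is a family of proper subsets of $V$ that contains the empty set. Its members are the possible sets of Byzantine nodes, and we call them \emph{hypotheses}. The \emph{$F$-local model} consists of all proper subsets $A$ such that each node outside $A$ has at most $F$ in-neighbors in $A$. A set of nodes is \emph{$r$-reachable} if one of its nodes has at least $r$ in-neighbors outside it. A graph is \emph{$r$-robust} if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable \cite{LZKS}.

\section{Problem Statement}

We consider two target regions. For a finite nonempty $X\subset\mathbb R^n$, the \emph{minimizer region} $\cM_\kappa(X)$ is the set of minimizers of all sums $\sum_{y\in X}w_yg_y$, where the $w_y$ are convex weights and $g_y$ has minimizer $y$ and condition number at most $\kappa$. Positive weights can be absorbed into the functions. Thus $\cM_\kappa(X)$ is the closure of the set of possible minimizers of a sum, when only the local minimizers and $\kappa$ are known.

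The second region depends on the functions themselves. For a finite nonempty $\cF\subset\cS$, let $\cP_\rho(\cF)$ be the set of points $x$ for which there are convex weights $w_f$ and vectors $e_f$ with
\begin{equation}\label{eq:P}
\sum_{f\in\cF}w_f\big(\nabla f(x)+e_f\big)=0,\qquad \Vert e_f\Vert\le\rho\Vert\nabla f(x)\Vert .
\end{equation}
The set $\cP_0(\cF)$ consists of the minimizers of convex combinations of $\cF$, as in the scalar guarantee.

\subsection{Problem 1}
Suppose that one of the sets $\cF_1,\dots,\cF_p$ is known to contain only functions of regular nodes, but it is not known which one. A safe output must lie in all the regions $\cP_\rho(\cF_j)$. We seek the smallest $\rho$ for which such a point always exists, given that any $m$ of the sets share a function. We ask the analogous question for $\cM_\kappa$.

\subsection{Problem 2}
Each node $i$ of a network holds a function $f_i\in\cS$ with minimizer $x_i^*$. The nodes know the graph and $\cA$, and run a deterministic algorithm in synchronous rounds. Messages travel along edges, their size is unrestricted, and the receiver knows the sender. The nodes of an unknown set $A^*\in\cA$ know everything and may send arbitrary, conflicting messages.

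The algorithm \emph{agrees in $\cP_\rho$} if, in every execution, all regular nodes output the same point and this point lies in $\cP_\rho(\{f_i:i\notin A^*\})$. It \emph{agrees in $\cM_\kappa$} if the same holds for $\cM_\kappa(\{x_i^*:i\notin A^*\})$. We seek the exact range of $\rho$ and $\kappa$ for which such algorithms exist. Our algorithm terminates, while our impossibility results also cover outputs that are limits of infinite runs.

\subsection{A Preview of the Solution}
For $m\ge2$, define
\[
\rho_m=\sqrt{\frac{(n+1-m)_+}{mn}},\qquad \kappa_m=\frac{1+\rho_m}{1-\rho_m}.
\]
Theorem~\ref{thm:helly} shows that these numbers answer Problem 1. Theorem~\ref{thm:main} answers Problem 2 for each individual network. Theorem~\ref{thm:robust} shows that the threshold for the class of $r$-robust networks is $\kappa_m$ with $m=2\lfloor(r-1)/F\rfloor-1$. Table~\ref{tab} lists some values. An entry of $1$ means that the scalar guarantee holds with no error.

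\begin{table}[h]
\centering
\caption{The least $\kappa$ for which every $r$-robust network can agree in $\cM_\kappa$ under the $F$-local model.}\label{tab}
\begin{tabular}{c|ccccc}
$r$ & $n\le2$ & $n=3$ & $n=5$ & $n=8$ & $n\to\infty$\\ \hline
$2F+1$ & 1 & 2 & 2.62 & 3 & $2+\sqrt3$\\
$3F+1$ & 1 & 1 & 1.5 & 1.92 & 2.62\\
$4F+1$ & 1 & 1 & 1 & 1.47 & 2.22
\end{tabular}
\end{table}

\section{Problem 1: A Common Point of Several Minimizer Regions}

We first describe both regions by an angle condition. We then show that regions without a common point give rise to a balanced family of directions.

\begin{lemma}\label{lem:cone}
A point $x$ lies outside $\cP_\rho(\cF)$ if and only if there is a unit vector $u$ with
\begin{equation}\label{eq:cone}
u^T\nabla f(x)>\rho\Vert\nabla f(x)\Vert\quad\text{for all }f\in\cF.
\end{equation}
In particular, $\cP_\rho(\cF)$ is closed. On its complement, one can choose $u=u(x)$ to be continuous and a nonnegative combination of the gradients $\nabla f(x)$.
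\end{lemma}

\begin{proof}
Under \eqref{eq:cone}, each vector $\nabla f(x)+e_f$ in \eqref{eq:P} has a positive inner product with $u$. Hence $x\notin\cP_\rho(\cF)$.

Conversely, let $x\notin\cP_\rho(\cF)$. Then no gradient vanishes at $x$. Let $z=\sum_f\lambda_f\nabla f(x)/\Vert\nabla f(x)\Vert$ be the point of least norm in the convex hull of the normalized gradients. If $\Vert z\Vert\le\rho$, then \eqref{eq:P} holds with $w_f$ proportional to $\lambda_f/\Vert\nabla f(x)\Vert$ and $e_f=-\Vert\nabla f(x)\Vert z$. So $\Vert z\Vert>\rho$, and by \eqref{eq:proj} the vector $u=z/\Vert z\Vert$ has the stated properties.
\end{proof}

Lemma~\ref{lem:cone} also gives a meaning to $\cP_\rho$ in terms of function values. If $x\in\cP_\rho(\cF)$, then no ball $\bar{\mathcal B}_{\rho\Vert x-y\Vert}(y)$ consists entirely of points that are strictly better than $x$ for every $f\in\cF$. Otherwise, convexity would give \eqref{eq:cone} with $u$ along $x-y$.

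The next lemma is a form of \cite[Theorems 4.1 and 5.1]{ZGH} in which the scale of each function is free.

\begin{lemma}\label{lem:region}
(i) $\cM_\kappa(X)=\cP_\rho(\{q_y:y\in X\})$.\\
(ii) If $X\subseteq\bar{\mathcal B}_s(c)$, then $\Vert x-c\Vert\le s/\sqrt{1-\rho^2}$ for all $x\in\cM_\kappa(X)$.
\end{lemma}

\begin{proof}
If $g$ is $\sigma$-strongly convex with $L$-Lipschitz gradient and minimizer $y$, then \cite[Lemma 2.2]{ZGH}
\[
\Big\Vert\nabla g(x)-\frac{L+\sigma}2(x-y)\Big\Vert\le\frac{L-\sigma}2\Vert x-y\Vert .
\]
With $L=\kappa\sigma$, this says that $\nabla g_y(x)=a_y(x-y+e_y)$, where $a_y>0$ and $\Vert e_y\Vert\le\rho\Vert x-y\Vert$. Hence each point of $\cM_\kappa(X)$ satisfies \eqref{eq:P} for the functions $q_y$.

Conversely, suppose \eqref{eq:P} holds for these functions. Choose a symmetric matrix $E_y$ of norm at most $\rho$ with $E_y(x-y)=e_y$. A multiple of a reflection or of the identity will do. The function $g_y(z)=\frac12(z-y)^T(I+E_y)(z-y)$ has condition number at most $\kappa$, and $x$ minimizes $\sum_yw_yg_y$. This proves (i).

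For (ii), suppose $D=\Vert x-c\Vert>s/\sqrt{1-\rho^2}$ and put $u=(x-c)/D$. For each $y\in\bar{\mathcal B}_s(c)$, the angle between $u$ and $x-y$ has cosine at least $\sqrt{1-s^2/D^2}>\rho$. By Lemma~\ref{lem:cone} and (i), $x\notin\cM_\kappa(X)$.
\end{proof}

Thus $x\in\cM_\kappa(X)$ exactly when $X$ does not fit in an open circular cone with apex $x$ and half-angle $\arccos\rho$. These regions need not be convex, so Helly's classical theorem does not apply to them. We use a fixed point argument instead.

\begin{lemma}\label{lem:fixed}
Let $\cF_j$, $j\in J$, be finitely many finite nonempty subsets of $\cS$ with $\bigcap_j\cP_\rho(\cF_j)=\emptyset$. Then there are a nonempty $J'\subseteq J$ and a balanced family $(u_j)_{j\in J'}$ with the following property. If $\emptyset\ne K\subseteq J'$ and the sets $\cF_j$, $j\in K$, share a function, then $\delta(\{u_j:j\in K\})>\rho$.
\end{lemma}

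\begin{proof}
Each $\cP_\rho(\cF_j)$ is closed, and it is nonempty since it contains the minimizers of the members of $\cF_j$. Let $d_j(x)$ be the distance from $x$ to this set. Where $d_j(x)>0$, let $u_j(x)$ be given by Lemma~\ref{lem:cone}. The vector field
\[
\Phi(x)=\sum_{j:\,d_j(x)>0}d_j(x)\,u_j(x)
\]
is continuous on $\mathbb R^n$.

By strong convexity, there is a sphere centered at the origin on which $x^T\nabla f(x)>0$ for all $f\in\bigcup_j\cF_j$. On this sphere $x^T\Phi(x)\ge0$. By Brouwer's theorem, $\Phi(x_0)=0$ at some point $x_0$ of the enclosed ball.

The set $J'=\{j:d_j(x_0)>0\}$ is nonempty by assumption, and the vectors $u_j=u_j(x_0)$, $j\in J'$, are balanced. If $f\in\cF_j$ for all $j\in K$, then the unit vector $v$ along $\nabla f(x_0)$ satisfies $v^Tu_j>\rho$ for all $j\in K$. Every point of $\conv\{u_j:j\in K\}$ therefore has norm greater than $\rho$.
\end{proof}

The following estimate is a form of Henk's generalization of Jung's theorem \cite{Henk}. We include a short proof.

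\begin{lemma}\label{lem:henk}
Every balanced family in $\mathbb R^n$ has a subfamily $U$ of at most $m$ vectors with $\delta(U)\le\rho_m$. For the $n+1$ vertices of a regular simplex inscribed in the unit sphere, every such subfamily has $\delta(U)\ge\rho_m$.
\end{lemma}

\begin{proof}
Put $D(U)=1-\delta(U)^2$. This is the maximum of $\sum_{j,l}\lambda_j\lambda_l(1-u_j^Tu_l)$ over convex weights on $U$. Suppose $U$ has $p\ge3$ members. Take maximizing weights and an index $j$ with $\lambda_j\le1/p$. If $\lambda_j>0$, equality in \eqref{eq:proj} gives $\sum_l\lambda_l(1-u_j^Tu_l)=D(U)$. Deleting $u_j$ and renormalizing the weights leaves a family $U'$ with
\[
D(U')\ge\frac{1-2\lambda_j}{(1-\lambda_j)^2}D(U)\ge\frac{p(p-2)}{(p-1)^2}D(U).
\]
This also holds if $\lambda_j=0$.

By Carath\'eodory's theorem, we can start from at most $n+1$ vectors with $D=1$. If there are at most $m$ of them, we are done. Otherwise we delete vectors until $m$ remain, and obtain
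\[
D\ge\prod_{p=m+1}^{n+1}\frac{p(p-2)}{(p-1)^2}=\frac{(n+1)(m-1)}{mn}=1-\rho_m^2 .
\]

Distinct vertices of the simplex have inner product $-1/n$. The point of least norm in the hull of $p$ of them is their centroid. Its squared norm is $(n+1-p)/(pn)$, which decreases with $p$.
\end{proof}

\begin{theorem}\label{thm:helly}
Let $m\ge2$.\\
(i) Let $\cF_1,\dots,\cF_p\subset\cS$ be finite sets, any $m$ or fewer of which share a function. Then $\bigcap_j\cP_{\rho_m}(\cF_j)\ne\emptyset$.\\
(ii) Let $X_1,\dots,X_p\subset\mathbb R^n$ be finite sets, any $m$ or fewer of which have intersecting convex hulls. Then $\bigcap_j\cM_{\kappa_m}(X_j)\ne\emptyset$.\\
(iii) Neither $\rho_m$ nor $\kappa_m$ can be lowered.
\end{theorem}

\begin{proof}
If (i) failed, Lemma~\ref{lem:fixed} would give a balanced family in which any $m$ or fewer vectors have $\delta>\rho_m$. This contradicts Lemma~\ref{lem:henk}.

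For (ii), note that each cone $\{y:u^T(x-y)>\rho\Vert x-y\Vert\}$ is convex. So adding a point of $\conv X_j$ to $X_j$ does not change $\cM_\kappa(X_j)$. After finitely many such additions, any $m$ or fewer of the sets share a point. Now apply (i) and Lemma~\ref{lem:region}(i).

For (iii) we may assume $m\le n$. Let $u_0,\dots,u_n$ be the vertices of the regular simplex, and let $X_j$ consist of the centroids of all sets of $m$ vertices that include $u_j$. Any $m$ of the sets $X_j$ share a point. Each $y\in X_j$ has $u_j^Ty=\Vert y\Vert^2=\rho_m^2$, so $\Vert y-u_j\Vert^2=1-\rho_m^2$. If $\rho<\rho_m$, Lemma~\ref{lem:region}(ii) shows that a common point $x$ of the regions would satisfy $\Vert x-u_j\Vert<1$ for all $j$. This contradicts \eqref{eq:bal}. The functions $q_y$ give the corresponding example for (i).
\end{proof}

For $m=n+1$, part (ii) is Helly's theorem for polytopes. For fixed $m$, we have $\rho_m<1/\sqrt m$ in every dimension.

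\section{Problem 2: Agreement in the Minimizer Region over a Network}

In this section we reduce the network problem to the setting of Lemma~\ref{lem:fixed}. We first identify the networks on which any agreement is possible. We then show exactly which hypotheses can be forced to share a function. This yields the threshold, which we finally evaluate for robust graphs.

For $B\subsetneq V$ and $v\notin B$, let $\cR_v(B)$ be the set of nodes that have a directed path to $v$ containing no node of $B$. This set includes $v$. Define the \emph{core}
\[
\cC(B)=\bigcap_{v\notin B}\cR_v(B).
\]
We will use the following \emph{reach condition}, which extends the condition of \cite{TV,STV} to an arbitrary fault model:
\begin{equation}\label{eq:reach}
\cR_v(A\cup A')\cap\cR_{v'}(A\cup A'')\ne\emptyset
\end{equation}
for all $A,A',A''\in\cA$, $v\notin A\cup A'$ and $v'\notin A\cup A''$.

\begin{lemma}\label{lem:core}
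Let $B'\subseteq B\subsetneq V$.\\
(i) If the sets $\cR_v(B)$ pairwise intersect, then $\cC(B)$ is one of them.\\
(ii) If $\cC(B)$ meets $\cC(B')$, then $\cC(B)\subseteq\cC(B')$.\\
(iii) Under \eqref{eq:reach}, all hypotheses satisfy $A\cup A'\ne V$, $\cC(A\cup A')\cap\cC(A\cup A'')\neq\emptyset$, and $\cC(A\cup A')\subseteq\cC(A)$.
\end{lemma}

\begin{proof}
For (i), choose $v$ with $\cR_v(B)$ minimal. Each $z\in\cR_v(B)$ has $\cR_z(B)=\cR_v(B)$. So $\cR_v(B)$ is contained in every $\cR_{v'}(B)$ that it meets.

For (ii), let $z$ lie in both cores. Each node of $\cC(B)$ reaches $z$, and $z$ reaches every node outside $B'$, by paths that avoid $B'$.

For (iii), condition \eqref{eq:reach} for the triple $(\emptyset,A,A')$ gives a node outside $A\cup A'$. Taking $A''=A'$ shows that (i) applies to $A\cup A'$. The intersection property then follows from \eqref{eq:reach}. Its case $A''=A$, together with (ii), gives the inclusion.
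\end{proof}

We say that a network \emph{supports consensus} if some algorithm makes the regular nodes output the same value, which equals their common input whenever their inputs coincide. Below, a node \emph{floods} a value by having it relayed separately along every simple path that starts at the node. A path without Byzantine nodes delivers the value intact.

\begin{lemma}\label{lem:consensus}
For any input set with at least two elements, a network supports consensus if and only if \eqref{eq:reach} holds.
\end{lemma}

\begin{proof}
Suppose $X=\cR_v(A\cup A')$ and $Y=\cR_{v'}(A\cup A'')$ are disjoint. Call two of the inputs $0$ and $1$, and run three executions in parallel.
\begin{itemize}
\item In $E'$, the Byzantine set is $A'$ and all regular inputs are $0$.
\item In $E''$, it is $A''$ and all regular inputs are $1$.
\item In $E$, it is $A$, the nodes of $X$ have input $0$, and the other regular nodes have input $1$.
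\end{itemize}
The nodes of $A'\setminus A$ send in $E'$ what they send in $E$, and the nodes of $A''\setminus A$ do the same in $E''$. In $E$, the nodes of $A$ send to $X$ what they send in $E'$, and to $Y$ what they send in $E''$. All other Byzantine messages are empty. Every in-neighbor of a node of $X$ lies in $X\cup A\cup A'$. By induction on the rounds, $X$ receives the same messages in $E$ and $E'$. So $v$ outputs $0$ in $E$. Likewise $v'$ outputs $1$ in $E$, and consensus fails.

Now assume \eqref{eq:reach}. The algorithm has one phase for each $A\in\cA$. In phase $A$, all nodes flood their current values, and each node $v$ applies the first of these rules that fits.
\begin{enumerate}
\item If, for some hypothesis $A'$ with $v\notin A'$, every path to $v$ avoiding $A'$ delivered $v$'s own value, then $v$ keeps its value.
\item If $v\notin A$, it reads the value of each node of $\cC(A)$ from a path avoiding $A$. If by these readings all nodes of some $\cC(A\cup A')$ hold the same value, then $v$ adopts it. There is at most one such value, by Lemma~\ref{lem:core}(iii).
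\item Otherwise $v$ adopts a fixed default value.
\end{enumerate}
If the regular nodes start a phase with equal values, rule 1 applies with $A'=A^*$ and nothing changes. It remains to show that they hold equal values after phase $A^*$. In that phase all readings in rule 2 are correct, so rules 2 and 3 prescribe the same value $y$ for every regular node. Suppose a regular node $v$ uses rule 1 with hypothesis $A'$. Each node of $\cC(A^*\cup A')$ has a path to $v$ avoiding $A^*\cup A'$, and therefore holds $v$'s value. So this value is also $y$.
\end{proof}

Assume \eqref{eq:reach}, and fix a nonempty set of hypotheses $\cJ\subseteq\cA$. For each node $i$, we define an equivalence relation $\sim_i$ on $\{A\in\cJ:i\notin A\}$. We take the smallest family of equivalence relations that obeys two rules:
\begin{itemize}
\item[(E1)] If $i\in\cC(A\cup A')$, then $A\sim_iA'$.
\item[(E2)] If $A\sim_iA'$ and $j\notin A\cup A'$ is an in-neighbor of $i$, then $A\sim_jA'$.
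\end{itemize}
It exists because the full relations obey the rules and the rules are preserved under intersection. Informally, $A\sim_iA'$ means that the two hypotheses must give the same account of node $i$.

An equivalence class of some $\sim_i$ is called a \emph{class of} $\cJ$. If $\cJ'\subseteq\cJ$, the relations for $\cJ$ restricted to $\cJ'$ obey both rules. Hence each class of $\cJ'$ is contained in a class of $\cJ$. The next two lemmas show that the classes describe the adversary's power exactly.

\begin{lemma}\label{lem:cover}
Assign a function $f_{i,K}$ to each node $i$ and each class $K$ of $\sim_i$. Consider any algorithm whose regular nodes always have a common output. Then there are executions $E_A$, $A\in\cJ$, all with the same output, such that in $E_A$ the Byzantine set is $A$ and each $i\notin A$ holds $f_{i,K}$ for the class $K\ni A$.
\end{lemma}

\begin{proof}
Build an auxiliary network with one copy $(i,K)$ of node $i$ for each class $K$ of $\sim_i$. This copy runs the program of $i$ with input $f_{i,K}$. Let $j$ be an in-neighbor of $i$. If some members of $K$ do not contain $j$, then by (E2) they all lie in one class $K'$ of $\sim_j$. In this case, $(i,K)$ receives from $j$ whatever $(j,K')$ addresses to $i$. If every member of $K$ contains $j$, it receives empty messages from $j$.

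Fix $A\in\cJ$, and for $i\notin A$ let $K_i$ be the class of $\sim_i$ containing $A$. In $E_A$, each Byzantine node $j$ sends to $i$ what $(i,K_i)$ receives from $j$. For a regular in-neighbor $j$, the copy $(i,K_i)$ listens to $(j,K_j)$. By induction on the rounds, each regular node $i$ behaves in $E_A$ exactly as $(i,K_i)$ does.

For $A,A'\in\cJ$, choose $i\in\cC(A\cup A')$. By (E1), it follows the same copy in $E_A$ and $E_{A'}$. The two outputs are therefore equal.
\end{proof}

\begin{lemma}\label{lem:alg}
Under \eqref{eq:reach}, the regular nodes can agree on a set $\cJ\subseteq\cA$ and on finite nonempty sets $\cF_A\subset\cS$, $A\in\cJ$, such that:\\
(i) $A^*\in\cJ$, and $\cF_{A^*}$ contains only functions of regular nodes;\\
(ii) for each class $K$ of $\cJ$, the sets $\cF_A$, $A\in K$, share a function.
\end{lemma}

\begin{proof}
The algorithm has three steps.

\emph{Exchange.} Let $T=|V||\cA|$. Node $i$ starts with the history $h_i(0)=f_i$. In round $t=1,\dots,T$, it sends $h_i(t-1)$ to its out-neighbors. It forms $h_i(t)$ by appending the messages that it receives to $h_i(t-1)$.

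\emph{Publish.} For each unordered pair $\{A,A'\}$ of hypotheses, possibly equal, each $i\in\cC(A\cup A')$ floods $h_i(T)$. Each node $v$ then selects one of the copies that it received.
\begin{itemize}
\item If $v\notin A\cup A'$, it uses a path that avoids $A\cup A'$.
\item If $v$ lies in exactly one of the two sets, it uses a path that avoids the other. Such a path exists by Lemma~\ref{lem:core}(iii).
\item If $v$ lies in both, it selects a default value.
\end{itemize}
The nodes run the algorithm of Lemma~\ref{lem:consensus} on their selections and obtain a common record $h_i^{A,A'}$. If $A^*\in\{A,A'\}$, all regular nodes selected the true history, so the record is correct. Write $h_i^A=h_i^{A,A}$.

\emph{Check.} Let $\cJ$ consist of the hypotheses $A$ that pass these tests:
\begin{itemize}
\item[(a)] Each $h_i^A$, $i\in\cC(A)$, has the form of a $T$-round history of $i$, with $h_i^A(0)\in\cS$.
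\item[(b)] $h_i^{A,A'}=h_i^A$ for all $A'\in\cA$ and $i\in\cC(A\cup A')$.
\item[(c)] For each edge from $j$ to $i$ inside $\cC(A)$ and each $t<T$, the record $h_i^A$ shows $h_j^A(t)$ as the message from $j$ in round $t+1$.
\end{itemize}
Put $\cF_A=\{h_i^A(0):i\in\cC(A)\}$. All regular nodes compute the same sets. The records that involve $A^*$ are correct, which proves (i).

For (ii), let $A,A'\in\cJ$ omit $i$. Write $A\approx_i^tA'$ if $A=A'$, or if $i\in\cC(A)\cap\cC(A')$ and $h_i^A(t)=h_i^{A'}(t)$. These are equivalence relations, and they become finer as $t$ increases. Their total number of classes, summed over the nodes, lies between $1$ and $T$. Hence there is $t<T$ for which $\approx_i^t$ and $\approx_i^{t+1}$ coincide for every $i$.

This family obeys (E1), by (b) and Lemma~\ref{lem:core}(iii). To check (E2), let $A\ne A'$ satisfy $A\approx_i^tA'$, and let $j\notin A\cup A'$ be an in-neighbor of $i$. Then $j\in\cC(A)\cap\cC(A')$. Since $h_i^A(t+1)=h_i^{A'}(t+1)$, test (c) gives $h_j^A(t)=h_j^{A'}(t)$, as required.

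By minimality, $A\sim_iA'$ implies $A\approx_i^tA'$. So, in a class of $\sim_i$ with at least two members, the function $h_i^A(0)$ is the same for all $A$. For a class with one member there is nothing to prove.
\end{proof}

For a network that satisfies \eqref{eq:reach}, define
\begin{equation}\label{eq:rhostar}
\rho^*=\sup_{\cJ,\,(u_A)}\ \min_{K\text{ a class of }\cJ}\ \delta\big(\{u_A:A\in K\}\big).
\end{equation}
The supremum runs over nonempty $\cJ\subseteq\cA$ and balanced families $(u_A)_{A\in\cJ}$ in $\mathbb R^n$, and is $0$ if there are none. This number depends only on the graph, the fault model and the dimension.

\begin{theorem}\label{thm:main}
For every network, every $n$ and every $\rho\in[0,1)$, the following are equivalent.
\begin{itemize}
\item[(i)] Some algorithm agrees in $\cP_\rho$.
\item[(ii)] Some algorithm agrees in $\cM_\kappa$.
\item[(iii)] On inputs of the form $f_i=q_{x_i^*}$, some algorithm agrees on a point $x$ with $\Vert x-c\Vert\le s/\sqrt{1-\rho^2}$ for every ball $\bar{\mathcal B}_s(c)$ that contains the regular minimizers.
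\item[(iv)] Condition \eqref{eq:reach} holds and $\rho\ge\rho^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Given (i), run the algorithm on the functions $q_{x_i^*}$. Lemma~\ref{lem:region}(i) gives (ii). Lemma~\ref{lem:region}(ii) shows that (ii) implies (iii).

Assume (iii). The case $s=0$ shows that the network supports consensus, so \eqref{eq:reach} holds by Lemma~\ref{lem:consensus}. Suppose $\rho<\rho^*$, and choose $\cJ$ and $(u_A)$ for which the minimum in \eqref{eq:rhostar} is some $\tau>\rho$. For each class $K$, let $z_K$ be the point of least norm in $\conv\{u_A:A\in K\}$. By \eqref{eq:proj},
\[
\Vert z_K-u_A\Vert^2\le1-\Vert z_K\Vert^2\le1-\tau^2\quad\text{for all }A\in K.
\]
Apply Lemma~\ref{lem:cover} with $f_{i,K}=q_{z_K}$. In $E_A$, all regular minimizers lie within $\sqrt{1-\tau^2}$ of $u_A$. The common output $x$ therefore satisfies
\[
\Vert x-u_A\Vert^2\le\frac{1-\tau^2}{1-\rho^2}<1\quad\text{for all }A\in\cJ .
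\]
This contradicts \eqref{eq:bal}, and proves (iv).

Assume (iv), and run the algorithm of Lemma~\ref{lem:alg}. We claim that $Z=\bigcap_{A\in\cJ}\cP_\rho(\cF_A)$ is nonempty. If not, take $\cJ'\subseteq\cJ$ and the balanced family $(u_A)_{A\in\cJ'}$ from Lemma~\ref{lem:fixed}. Each class $K$ of $\cJ'$ lies in a class of $\cJ$, so the sets $\cF_A$, $A\in K$, share a function. Hence $\delta(\{u_A:A\in K\})>\rho$ for each of the finitely many classes of $\cJ'$. This gives $\rho^*>\rho$, a contradiction.

Every regular node knows the closed set $Z$, and outputs the lexicographically first among its points of least norm. This point lies in $\cP_\rho(\cF_{A^*})$, which is contained in $\cP_\rho(\{f_i:i\notin A^*\})$. This proves (i).
\end{proof}

At $\rho=0$, the theorem says that a network can minimize a convex combination of arbitrary regular functions exactly when it can agree inside the convex hull of the regular input vectors. For (ii), the nodes need to reveal only their minimizers.

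As an example, take the complete graph on $N>3F$ nodes, with at most $F\ge1$ faults in total. Each $\sim_i$ is then the full relation. If the minimum in \eqref{eq:rhostar} is $\tau>0$, there are unit vectors $v_i$ with $u_A^Tv_i\ge\tau$ whenever $i\notin A$. Thus $u_A^T\sum_iv_i\ge(N-F)\tau-F$ for all $A\in\cJ$, and averaging with the balancing weights gives
\[
\rho^*\le F/(N-F).
\]
Equality holds if $F$ divides $N$ and $n\ge N/F-1$. To see this, assign the vertices of a regular simplex to $N/F$ disjoint hypotheses of size $F$.

We now turn to robust graphs under the $F$-local model. Let $F\ge1$ and $r\ge2F+1$, and put
\[
k=\lfloor(r-1)/F\rfloor\ge2,\qquad m=2k-1,
\]
so that $kF<r\le(k+1)F$.

\begin{lemma}\label{lem:upper}
Every $r$-robust graph satisfies \eqref{eq:reach}, and any $m$ or fewer members of a set $\cJ\subseteq\cA$ lie in a common class of $\cJ$.
\end{lemma}

\begin{proof}
Let $B$ be a union of at most $k$ hypotheses, and let $v\notin B$. If a node of $\cR_v(B)$ has an in-neighbor outside $\cR_v(B)$, that neighbor lies in $B$. Each node has at most $kF<r$ such neighbors, so $\cR_v(B)$ is not $r$-reachable. By robustness, any two sets of this form intersect, even for different unions $B$. This gives \eqref{eq:reach}. It also shows, by induction on the number of hypotheses in the union, that $B\ne V$. By Lemma~\ref{lem:core}(i), the cores of any two such unions intersect.

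Now take $A_0,\dots,A_{2k-2}\in\cJ$, with repetitions allowed. Put
\[
B=A_0\cup\bigcup_{l=1}^{k-1}A_l,\qquad B'=A_0\cup\bigcup_{l=k}^{2k-2}A_l,
\]
and choose $i\in\cC(B)\cap\cC(B')$. Each $A_0\cup A_l$ is contained in $B$ or in $B'$. Lemma~\ref{lem:core}(ii) gives $i\in\cC(A_0\cup A_l)$. By (E1), $A_0\sim_iA_l$ for every $l$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $n\ge m$, there is an $r$-robust graph with a set $\cJ$ of $n+1$ hypotheses whose classes all have at most $m$ members.
\end{lemma}

\begin{proof}
The nodes come in groups of $2r$, and each group is labeled by a subset of $\{0,\dots,n\}$. For each set $U$ with $k\le|U|\le2k-1$, there is a group $V_U$ with label $U$. For each unordered pair of disjoint $k$-sets $S,S'$, there is a group $W_{S,S'}$ with label $S\cup S'$. The edges are as follows.
\begin{itemize}
\item A node with label $U$, where $|U|>k$, has exactly $F$ in-neighbors in $V_{U\setminus\{l\}}$ for each $l\in U$.
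\item A node of $V_S$, where $|S|=k$, has as in-neighbors all other nodes in the groups $V_U$ with $U\supseteq S$ and in the groups $W_{S,S'}$.
\end{itemize}

We first check robustness. Let $X$ and $Y$ be nonempty sets that are not $r$-reachable. A node with a label of size greater than $k$ has at least $(k+1)F\ge r$ in-neighbors, all with smaller labels. So a node of $X$ with a smallest label lies in some $V_S$ with $|S|=k$. Likewise $Y$ contains a node of some $V_{S'}$ with $|S'|=k$. Consider the group $V_{S\cup S'}$ if $S$ meets $S'$, and $W_{S,S'}$ otherwise. Both chosen nodes listen to all members of this group other than themselves. Hence $X$ and $Y$ each miss at most $r-1$ of its $2r$ nodes, and they intersect.

Let $A_l$ be the set of nodes whose label omits $l$. A node outside $A_l$ has either $F$ or no in-neighbors in $A_l$. So $\cJ=\{A_0,\dots,A_n\}$ consists of $n+1$ hypotheses of the $F$-local model.

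Give each node of $V_U$ the single class $\{A_l:l\in U\}$. Give each node of $W_{S,S'}$ the two classes $\{A_l:l\in S\}$ and $\{A_l:l\in S'\}$. Only the relations at the latter nodes can violate (E1) or (E2). The out-neighbors of a node $j\in W_{S,S'}$ lie in $V_S\cup V_{S'}$, and the class of each of them is a class of $j$. So (E2) holds. If $l\in S$ and $l'\in S'$, all these out-neighbors lie in $A_l\cup A_{l'}$. Then $j$ cannot reach the rest of its group while avoiding $A_l\cup A_{l'}$, so $j\notin\cC(A_l\cup A_{l'})$. Thus (E1) holds as well.

By minimality, each class of $\cJ$ is contained in one of the classes just described. These have at most $2k-1$ members.
\end{proof}

\begin{theorem}\label{thm:robust}
The largest value of $\rho^*$ over all $r$-robust graphs with the $F$-local model is $\rho_m$. The largest value over all networks that support consensus is $\rho_3$. Consequently:
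\begin{itemize}
\item[(i)] All $r$-robust networks can agree in $\cP_\rho$ if and only if $\rho\ge\rho_m$, and in $\cM_\kappa$ if and only if $\kappa\ge\kappa_m$.
\item[(ii)] All $r$-robust networks can agree on the minimizer of a convex combination of the regular functions if and only if $r\ge(\lceil n/2\rceil+1)F+1$.
\item[(iii)] All networks that support consensus can agree in $\cM_\kappa$ in all dimensions if and only if $\kappa\ge2+\sqrt3$.
\end{itemize}
\end{theorem}

\begin{proof}
Take an $r$-robust graph and a balanced family $(u_A)_{A\in\cJ}$. By Lemma~\ref{lem:henk}, some $m$ or fewer of its vectors have $\delta\le\rho_m$. By Lemma~\ref{lem:upper}, their hypotheses lie in one class, which then also has $\delta\le\rho_m$. So $\rho^*\le\rho_m$. If $n<m$, this bound is $0$. If $n\ge m$, assign the vertices of a regular simplex to the hypotheses of Lemma~\ref{lem:lower}. Lemma~\ref{lem:henk} then gives $\rho^*\ge\rho_m$ for that graph.

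On any network that supports consensus, three hypotheses $A,A',A''$ lie in one class at each node of $\cC(A\cup A')\cap\cC(A\cup A'')$. This set is nonempty by Lemmas~\ref{lem:consensus} and~\ref{lem:core}. The same argument gives $\rho^*\le\rho_3$, and the case $r=2F+1$ shows that this value is attained.

Part (i) now follows from Theorem~\ref{thm:main}. For (ii), $\rho_m=0$ means $2k-1\ge n+1$, that is, $k\ge\lceil n/2\rceil+1$. For (iii), $\rho_3$ increases to $1/\sqrt3$ as $n\to\infty$, and $(\sqrt3+1)/(\sqrt3-1)=2+\sqrt3$.
\end{proof}

Part (ii) requires about half of the robustness used by the local iterative methods for agreement in the convex hull \cite{Vai,YLMW}. In the plane, it requires only the robustness $2F+1$ that is used for scalars.

\section{Conclusions}

We determined when a network with Byzantine nodes can agree on a point of the region that contains the minimizer of a sum of strongly convex functions. A single number $\rho^*$, given by \eqref{eq:rhostar}, answers this question. It is also the least relative gradient error with which the network can minimize a convex combination of the regular functions. On $r$-robust networks its worst value is $\rho_m$, which stays below $1/\sqrt m$ in all dimensions.

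The matching algorithm uses the topology, may take exponentially many rounds, and solves a fixed point problem. For agreement in $\cP_\rho$, it also exchanges entire functions. It remains open how closely these thresholds can be approached in polynomial time, or by methods that exchange only gradients. In addition, the extremal graphs of Lemma~\ref{lem:lower} allow most nodes to be Byzantine, as the $F$-local model permits. Formula \eqref{eq:rhostar} still applies when the total number of faults is bounded, and evaluating its worst case over directed graphs in that model is another open problem.

\end{document}
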